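# An Elementary Proof of the Hotta–Yoshise Trajectory Theorem for Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hotta and Yoshise showed that a smoothing homotopy for the complementarity problem with a continuous mapping $f$ has a bounded trajectory whose limit points are solutions, and that the trajectory converges if $f$ is affine. They assume a strictly feasible point, together with either monotonicity of $f$, or the $P_0$ property, a properness condition and a sign condition on the starting residual. We give a short proof of this theorem under the same assumptions. It uses only compactness, the intermediate value theorem and linear algebra, and it extends the convergence of the trajectory to polynomial $f$. For continuously differentiable $f$ we also prove global convergence of their path-following algorithm, in particular for both of their neighborhoods. Here their general condition on the neighborhood must be imposed at boundary points as well, and we give a counterexample to the version that omits them.

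## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R^n$ be continuous and $N=\{1,\dots,n\}$. The complementarity problem (CP) asks for a pair $(x,y)$ with

$$y=f(x),\qquad (x,y)\ge0,\qquad x_iy_i=0\quad(i\in N).$$

Non-interior-point methods smooth the sign and product conditions by means of the function

$$\phi_\mu(a,b):=a+b-\sqrt{(a-b)^2+4\mu}\qquad(\mu\ge0)$$

of Chen and Harker [1] and Kanzow [8]. Hotta and Yoshise [7] built from it the mapping

$$U(u,x,y):=(u,v,r),\qquad v_i:=\phi_{u_i}(x_i,y_i),\qquad r:=y-f(x),$$

defined on $\mathbb R^n_+\times\mathbb R^{2n}$. Put

$$Z:=\mathbb R^n_{++}\times\mathbb R^{2n},\qquad \Gamma:=\{(v,r):\ (u,v,r)\in U(Z)\text{ for some }u\}.$$

They work under one of two hypotheses (Conditions 1.3 and 2.2 of [7]).

**Condition 1.1.**

(i) *$f$ is monotone: $(x-x')^T(f(x)-f(x'))\ge0$ for all $x,x'$.*

(ii) *There is an $x^\circ>0$ with $f(x^\circ)>0$.*

**Condition 1.2.**

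(i) *$f$ is a $P_0$-function: whenever $x\ne x'$, some index $i$ has $x_i\ne x_i'$ and $(x_i-x_i')(f_i(x)-f_i(x'))\ge0$.*

(ii) *There is an $x^\circ>0$ with $f(x^\circ)>0$.*

(iii) *$U^{-1}(D)$ is bounded for each compact $D\subset\mathbb R^n_+\times\Gamma$.*

Their main theorem [7, Theorem 3.3] concerns the system $U(u,x,y)=\theta\bar w$, $0<\theta\le1$. It says that the solutions form a bounded trajectory whose limit points as $\theta\downarrow0$ solve the CP. Under Condition 1.2 one may take any $\bar w\in\mathbb R^n_{++}\times\mathbb R^n_-\times\mathbb R^n_+$, and under Condition 1.1 any $\bar w\in U(Z)$. We prove it in full as Theorem 3.2.

The proof in [7] follows Kojima, Megiddo and Noma [9]. It obtains existence from the invariance of domain theorem, and treats the monotone case by two separate a priori estimates. For convergence in the affine case it refers to [9], where real algebraic geometry is used. Related trajectories have been constructed through the theory of local homeomorphisms by Monteiro and Pang [10], and through degree theory by Gowda and Tawhid [5]. Sznajder and Gowda [13] studied the convergence of a regularization trajectory for polynomial $f$, and Qi and Sun [11] obtained convergence rates for variants of the algorithm of [7].

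Our proof uses no invariance of domain, degree, fixed point theorem or semialgebraic geometry. It rests on three observations.

- Restricted to a box, the smoothed problem can be solved one coordinate at a time. The solution is unique and continuous in the data, and along the homotopy it cannot reach the boundary of a large box.
- A single averaged inequality gives everything needed in the monotone case.
- For polynomial $f$, a dimension count shows that each coordinate of the trajectory has only finitely many limit points.

Several ingredients are borrowed. The $P$-property of smoothed reformulations is the starting point of [5]. Lemma 2.1 is a known fact, whose existence part is a case of the Hartman–Stampacchia theorem [6]. We prove it by induction on the dimension, a familiar device for linear problems with $P$-matrices (see [2] for that theory, and [3] for an elementary existence proof in the monotone setting). The averaging in Lemma 2.3 appears for two points in [7, Lemma 3.1], and it also underlies Fitzpatrick's function [4]. The contribution here is to combine these facts into a short proof that needs no outside theory.

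Section 2 inverts $U$, and Section 3 proves the main theorem. Sections 4 and 5 treat the algorithm of [7] for continuously differentiable $f$. Its convergence theorem [7, Theorem 5.1] is false as printed, so we prove it with the neighborhood condition in the form that the original argument uses. Section 6 verifies that condition for the neighborhoods of [7] and gives the counterexample. All references to [7] are to the 1996 discussion paper, which we have not compared with the journal version.

We write $z=(u,x,y)$ and $w=(u,v,r)$. The vector of ones is $e$, the componentwise product is $a\circ b$, and vector inequalities are componentwise. The subscripts $+$, $++$ and $-$ mark the nonnegative, positive and nonpositive orthants.

## 2 Inverting the homotopy map

With each pair $(v,r)$ we associate

$$p:=v/2,\qquad q:=v/2-r,$$

and $p,q$ inherit any bar or superscript on $(v,r)$. The number $\phi_\mu(a,b)/2$ is the smaller root $t$ of $(a-t)(b-t)=\mu$, that is, the only root with $t\le\min\{a,b\}$. Hence $U(u,x,y)=(u,v,r)$ if and only if

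$$y=f(x)+r,\qquad x\ge p,\qquad f(x)\ge q,\qquad (x-p)\circ(f(x)-q)=u. \tag{1}$$

In particular, $U(z)=0$ means that $u=0$ and $(x,y)$ solves the CP. Also

$$\Gamma=\{(v,r):\ x>p\text{ and }f(x)>q\text{ for some }x\}.$$

If $x^\circ$ is as in Conditions 1.1 and 1.2, and $u^\circ:=x^\circ\circ f(x^\circ)$, it follows that

$$(u^\circ,0,0)\in U(Z),\qquad \mathbb R^n_-\times\mathbb R^n_+\subset\Gamma. \tag{2}$$

A mapping $g$ is a *$P$-function* if, whenever $x\ne x'$, some index $i$ has $(x_i-x_i')(g_i(x)-g_i(x'))>0$.

**Lemma 2.1.** *Let $B=[-R,R]^n$ and let $T$ be a metric space. Let $F:B\times T\to\mathbb R^n$ be continuous, with $F(\cdot,w)$ a $P$-function for each $w\in T$. Then for each $w$ exactly one $x=x(w)\in B$ satisfies*

$$(t-x_i)F_i(x,w)\ge0\qquad\text{for all }t\in[-R,R],\ i\in N, \tag{3}$$

*and $x(w)$ is continuous in $w$.*

*Proof:* Two solutions $x,x'$ satisfy $(x_i-x_i')(F_i(x,w)-F_i(x',w))\le0$ for all $i$, so they coincide. Continuity follows once existence is known: if $w^k\to w$, every limit point of $x(w^k)$ in the compact set $B$ satisfies (3) at $w$, and so equals $x(w)$.

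We prove existence by induction on $n$. For fixed $x_n=s$, the mapping $(F_1,\dots,F_{n-1})$ is a $P$-function of the first $n-1$ variables. Apply the lemma in dimension $n-1$, with parameter $(s,w)$. It gives a continuous $\hat x(s,w)$ such that $(\hat x(s,w),s)$ satisfies (3) for $i<n$. (If $n=1$, then $\hat x$ is empty.) The function $h(s):=F_n((\hat x(s,w),s),w)$ is continuous. Take $s=-R$ if $h(-R)\ge0$, and otherwise take $s=R$ if $h(R)\le0$. In the remaining case $h$ changes sign, and we take a zero $s$ of $h$. Then (3) also holds for $i=n$. ∎

**Lemma 2.2.** *Let $f$ be a $P_0$-function, and let $D\subset Z$ be a connected set such that $U^{-1}(D)$ is nonempty and bounded. Then each $w\in D$ has exactly one preimage under $U$, and this preimage is continuous in $w$.*

*Proof:* For $w=(u,v,r)\in D$ put

$$F_i(x,w):=\phi_{u_i}(x_i,f_i(x)+r_i)-v_i\qquad(i\in N).$$

The preimages of $w$ are the points $(u,x,f(x)+r)$ with $F(x,w)=0$. For $\mu>0$, both partial derivatives $1\mp(a-b)/\sqrt{(a-b)^2+4\mu}$ of $\phi_\mu$ are positive. Thus $x_i>x_i'$ and $f_i(x)\ge f_i(x')$ imply $F_i(x,w)>F_i(x',w)$, and $F(\cdot,w)$ is a $P$-function.

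Choose $R$ with $\|x\|_\infty<R$ throughout $U^{-1}(D)$, and let $x(w)$ be given by Lemma 2.1 with $T=D$. Any zero of $F(\cdot,w)$ lies in the interior of $B$ and satisfies (3), so it equals $x(w)$. Conversely, if $x(w)$ lies in the interior of $B$, then (3) makes it a zero. Therefore

$$\{w\in D:\ \|x(w)\|_\infty<R\}=\{w\in D:\ F(x(w),w)=0\}.$$

This set is open in $D$, closed in $D$ and nonempty, so it is all of $D$. ∎

**Lemma 2.3.** *Let $f$ be monotone. Then $\Gamma$ is open and convex, $U(Z)=\mathbb R^n_{++}\times\Gamma$, and (i) and (iii) of Condition 1.2 hold. In particular, Condition 1.1 implies Condition 1.2.*

*Proof:* A monotone mapping is clearly a $P_0$-function. Let $G$ be the set of pairs $(v,r)$ such that $(\xi,\eta)>(p,q)$ for some $(\xi,\eta)$ in the convex hull of the graph of $f$. Then $G$ is open and convex, and it contains $\Gamma$.

We claim that $U^{-1}(D)$ is bounded for each compact $D\subset\mathbb R^n_+\times G$. It suffices to show that $\{z^k\}$ is bounded whenever $(u^k,v^k,r^k):=U(z^k)$ converges to a point $(u,v,r)\in D$. Choose a convex combination $(\xi,\eta)=\sum_j\lambda_j(\xi^j,f(\xi^j))$ with $(\xi,\eta)>(p,q)$. Averaging the inequalities $(x-\xi^j)^T(f(x)-f(\xi^j))\ge0$ gives

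$$(x-\xi)^T(f(x)-\eta)\ge-c\quad\text{for all }x,\qquad c:=\sum_j\lambda_j(\xi^j)^Tf(\xi^j)-\xi^T\eta.$$

By (1), the vectors $a^k:=x^k-p^k$ and $b^k:=f(x^k)-q^k$ are nonnegative, and $(a^k)^Tb^k=e^Tu^k$. At $x=x^k$ the inequality therefore reads

$$(\eta-q^k)^Ta^k+(\xi-p^k)^Tb^k\le c+e^Tu^k+(\xi-p^k)^T(\eta-q^k).$$

The right side converges, and the coefficients on the left tend to positive vectors. So $a^k$ and $b^k$ are bounded, as are $x^k=a^k+p^k$ and $y^k=b^k+p^k$. This proves the claim.

Now join any $w\in\mathbb R^n_{++}\times G$ to a point of $U(Z)$ by a segment. This segment is a compact subset of $\mathbb R^n_{++}\times G$, so the claim and Lemma 2.2 give $w\in U(Z)$. Thus

$$\mathbb R^n_{++}\times G\subset U(Z)\subset\mathbb R^n_{++}\times\Gamma.$$

Hence $G=\Gamma$, and all the assertions follow. ∎

## 3 The trajectory and its limit

The next lemma is needed only for part (iv) of the main theorem.

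**Lemma 3.1.** *Let $0<\bar u<me$, and let $h(u,\theta)$ be a bounded continuous real function of $0<u\le me$ and $0\le\theta\le1$. Suppose that $\Phi(u,\theta,h(u,\theta))\equiv0$ for some nonzero polynomial $\Phi$. Then $h(\theta\bar u,\theta)$ converges as $\theta\downarrow0$.*

*Proof:* Take a point with $\Phi(u^*,\theta^*,t^*)\ne0$ and put $d:=u^*-\theta^*\bar u$. Then $\Phi(\theta\bar u+\epsilon d,\theta,t)$ is a nonzero polynomial in $(\epsilon,\theta,t)$. Let $\epsilon^kQ(\theta,t)$ be its nonzero term of lowest order in $\epsilon$. Let $\theta^lQ_0(t)$ be the nonzero term of $Q$ of lowest order in $\theta$.

Fix $\theta\in(0,1]$ and use the assumed identity at $u=\theta\bar u+\epsilon d$. Dividing by $\epsilon^k$ and letting $\epsilon\downarrow0$ gives $Q(\theta,h(\theta\bar u,\theta))=0$. Dividing this by $\theta^l$ shows that every limit point of $h(\theta\bar u,\theta)$ as $\theta\downarrow0$ is a root of $Q_0$. By the intermediate value theorem, every number between the lower and upper limits is a limit point. Since $Q_0$ has finitely many roots, the two limits agree. ∎

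**Theorem 3.2.** *Let $\bar w=(\bar u,\bar v,\bar r)$, and assume one of the following.*

(I) *Condition 1.2 holds and $\bar w\in\mathbb R^n_{++}\times\mathbb R^n_-\times\mathbb R^n_+$.*

(II) *Condition 1.1 holds and $\bar w$ lies in the set $U(Z)=\mathbb R^n_{++}\times\Gamma$, which contains $\mathbb R^n_{++}\times\mathbb R^n_-\times\mathbb R^n_+$.*

*Then:*

(i) *For each $\theta\in(0,1]$, the system $U(z)=\theta\bar w$ has exactly one solution $z(\theta)=(u(\theta),x(\theta),y(\theta))$, and $z(\theta)$ is continuous in $\theta$.*

(ii) *The trajectory $\{z(\theta):0<\theta\le1\}$ is bounded, so it has a limit point as $\theta\downarrow0$.*

(iii) *Each limit point of $(x(\theta),y(\theta))$ as $\theta\downarrow0$ solves the CP.*

(iv) *If $f$ is affine, or more generally polynomial, then $(x(\theta),y(\theta))$ converges to a solution of the CP as $\theta\downarrow0$.*

*Proof:* In both cases Condition 1.2 holds and $\theta(\bar v,\bar r)\in\Gamma$ for all $\theta\in[0,1]$. In case (I) this follows from (2), and in case (II) from Lemma 2.3 and $0\in\Gamma$. Choose $m$ with $\bar u<me$ and $u^\circ<me$, and put

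$$D:=\{(u,\theta\bar v,\theta\bar r):\ 0<u\le me,\ 0\le\theta\le1\}.$$

This set is convex and contains $(u^\circ,0,0)\in U(Z)$. Its closure is a compact subset of $\mathbb R^n_+\times\Gamma$, so $U^{-1}(D)$ is bounded. By Lemma 2.2, each point $(u,\theta\bar v,\theta\bar r)$ of $D$ has a unique preimage, which is continuous in $(u,\theta)$. Taking $u=\theta\bar u$ gives (i) and (ii). Any limit point $z$ satisfies $U(z)=0$ by continuity, which gives (iii).

For (iv), fix $j\in N$ and consider the following $n+2$ polynomials in the $n+1$ variables $(x,\theta)$:

$$g_i:=(x_i-\theta\bar p_i)(f_i(x)-\theta\bar q_i)\quad(i\in N),\qquad \theta,\qquad x_j.$$

Let $s$ bound their degrees. The $(k+1)^{n+2}$ products of their powers with exponents in $\{0,\dots,k\}$ lie in a space of dimension at most $((n+2)sk+1)^{n+1}$. For large $k$ these products are therefore linearly dependent. In other words, $\Phi(g,\theta,x_j)\equiv0$ for some nonzero polynomial $\Phi$.

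Let $h(u,\theta)$ be the $x_j$-coordinate of the preimage of $(u,\theta\bar v,\theta\bar r)$. At this preimage $g=u$ by (1), so $\Phi(u,\theta,h(u,\theta))\equiv0$. By Lemma 3.1, $x_j(\theta)=h(\theta\bar u,\theta)$ converges. As $j$ was arbitrary, $x(\theta)$ and $y(\theta)=f(x(\theta))+\theta\bar r$ converge, and the limit solves the CP by (iii). ∎

## 4 Methods that follow the trajectory

From here on we assume smoothness.

**Condition 4.1.** *$f$ is continuously differentiable.*

The following lemma is standard [7, Lemma 4.2].

**Lemma 4.2.** *If $f$ is a continuously differentiable $P_0$-function, then the Jacobian $\mathcal DU(z)$ is nonsingular for all $z\in Z$.*

*Proof:* Let $\mathcal DU(z)(\Delta u,\Delta x,\Delta y)=0$. Then $\Delta u=0$ and $\Delta y=\mathcal Df(x)\Delta x$. Moreover $a_i\Delta x_i+b_i\Delta y_i=0$ for all $i$, where $a_i,b_i>0$ are the partial derivatives of $\phi_{u_i}$.

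Suppose $\Delta x\ne0$, and apply the $P_0$ property to $x+t\Delta x$ and $x$. One index $i$ serves for a sequence $t\downarrow0$, and it satisfies $\Delta x_i\ne0$ and $\Delta x_i\Delta y_i\ge0$. This contradicts $a_i\Delta x_i+b_i\Delta y_i=0$. Hence $\Delta x=\Delta y=0$. ∎

Fix a starting point $z^1\in Z$ and put $\bar w:=U(z^1)$. Fix also constants $\beta,\delta\in(0,1)$, a nonincreasing function $\rho:(0,1]\to[0,1)$, and a set $C\subset\mathbb R^{3n}$, called the neighborhood. Define

$$\psi(z):=\bar w^TU(z)/\|\bar w\|^2,\qquad \Omega:=\{w\in C:\ \bar w^Tw\le\|\bar w\|^2\}.$$

The Newton direction $\Delta z$ at $z\in Z$ is the solution of

$$\mathcal DU(z)\Delta z=-U(z)+\beta\psi(z)\bar w. \tag{4}$$

By Lemma 4.2 it exists and is continuous in $z$. A step length $\alpha$ is *acceptable* at $z$ if

$$U(z+\alpha\Delta z)\in\operatorname{int}\Omega,\qquad \psi(z+\alpha\Delta z)\le\rho(\alpha)\psi(z). \tag{5}$$

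It is *strictly acceptable* if, in addition, the inequality is strict.

**Algorithm** ([7]). For $k=1,2,\dots$:

**Step 1.** Compute the Newton direction $\Delta z^k$ at $z^k$.

**Step 2.** Let $\alpha_k$ be the largest of $1,\delta,\delta^2,\dots$ that is acceptable at $z^k$.

**Step 3.** Put $z^{k+1}:=z^k+\alpha_k\Delta z^k$.

**Condition 4.3.**

(i) *$\Omega$ is a compact subset of $\mathbb R^n_+\times\Gamma$ containing $\bar w$, and $\bar w^Tw>0$ for each nonzero $w\in\Omega$.*

(ii) *At each $z\in Z$ with $U(z)\in\Omega$, all sufficiently small $\alpha>0$ are strictly acceptable.*

**Remark 4.4.** Condition 4.4 of [7] has four parts:

- (a) $\theta\bar w\in\operatorname{int}C$ for $0<\theta\le1$, and $\bar w^Tw\ge0$ on $C$.
- (b) $\Omega$ is a compact subset of $U(Z)\cup\{0\}$.
- (c) $\psi(z^k)\to0$ implies $U(z^k)\to0$ when $U(z^k)\in\Omega$.
- (d) All small steps are acceptable at each $z$ with $U(z)\in\Omega\cap\operatorname{int}C$.

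Since $0\in\Gamma$, parts (a)–(c) imply Condition 4.3(i). The proof of [7, Theorem 5.1] applies (d), with a strict inequality, at a limit point of the iterates, whose image may lie on the boundary of $C$. What that proof uses is thus Condition 4.3(ii). Example 6.3 shows that (d) itself is not enough.

## 5 Global convergence of the algorithm

We follow the line search argument of [7], but avoid any use of the inverse of $U$. Its place is taken by the bound (6), an invariant of the kind used by Qi, Sun and Zhou [12].

**Theorem 5.1.** *Under Conditions 1.2, 4.1 and 4.3, the algorithm is well defined, and:*

(i) *$\psi^k:=\psi(z^k)$ decreases strictly to $0$.*

(ii) *$\{z^k\}$ is bounded, and each limit point of $\{(x^k,y^k)\}$ solves the CP.*

*Proof:* We show by induction that

$$U(z^k)\in\Omega,\qquad u^k\ge\beta\psi^k\bar u>0. \tag{6}$$

This holds for $k=1$, since $\psi^1=1$. Suppose it holds for $k$. For $\alpha\in(0,1]$, the first block of (4) gives

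$$u^k+\alpha\Delta u^k=(1-\alpha)u^k+\alpha\beta\psi^k\bar u\ge\beta\psi^k\bar u,$$

so all trial points lie in $Z$. Step 2 terminates by Condition 4.3(ii). Then $U(z^{k+1})$ is a nonzero point of $\Omega$, and $0<\psi^{k+1}<\psi^k$ by Condition 4.3(i) and (5). Hence (6) holds for $k+1$.

By Condition 1.2(iii), the sequence $\{z^k\}\subset U^{-1}(\Omega)$ is bounded. Let $z^*$ be any limit point. Then $U(z^*)\in\Omega$ and $\psi(z^*)=\psi^*:=\lim\psi^k$.

Suppose that $\psi^*>0$. By (6) we have $z^*\in Z$, so some $\delta^l$ is strictly acceptable at $z^*$. By continuity it is acceptable at all nearby points. For infinitely many $k$ we thus have $\alpha_k\ge\delta^l$ and $\psi^{k+1}\le\rho(\delta^l)\psi^k$. In the limit $\psi^*\le\rho(\delta^l)\psi^*<\psi^*$, a contradiction.

So $\psi^*=0$, and Condition 4.3(i) gives $U(z^*)=0$. ∎

## 6 Convex neighborhoods and a counterexample

In this section $\rho(\alpha):=1-\alpha(1-\beta)/2$, as in [7]. Convexity makes separate estimates for the individual neighborhoods unnecessary.

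**Lemma 6.1.** *Assume Conditions 1.2, 4.1 and 4.3(i). If $C$ is convex and $\theta\bar w\in\operatorname{int}C$ for $0<\theta\le1$, then Condition 4.3(ii) holds.*

*Proof:* Let $z\in Z$ and $U(z)\in\Omega$. Then $0<\psi(z)\le1$, so $\beta\psi(z)\bar w\in\operatorname{int}\Omega$. By (4),

$$U(z+\alpha\Delta z)=(1-\alpha)U(z)+\alpha\,[\beta\psi(z)\bar w+o(1)]\qquad(\alpha\downarrow0).$$

For small $\alpha>0$ the bracket lies in $\operatorname{int}\Omega$, and by convexity so does the right side. The same formula gives

$$\psi(z+\alpha\Delta z)=(1-\alpha(1-\beta))\psi(z)+o(\alpha),$$

which is less than $\rho(\alpha)\psi(z)$ for small $\alpha>0$. ∎

The two neighborhoods of [7] are the closed convex cones

$$C_1(\tau):=\{t(\bar w+d):\ t\ge0,\ \bar w^Td=0,\ \|d\|\le\tau\},$$

$$C_2:=\Big\{w\in\mathbb R^n_+\times\mathbb R^n_-\times\mathbb R^n_+:\ u\ge\tau_u\tfrac{e^Tu}{n}e,\ \ v\le\tau_v\tfrac{e^Tv}{n}e,\ \ r\ge\tau_r\tfrac{e^Tr}{n}e\Big\},$$

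where $\tau,\tau_u,\tau_v,\tau_r\in(0,1)$.

**Theorem 6.2.** *Assume Condition 4.1 and one of the following.*

(I) *Condition 1.2 holds, and $C$ is a closed convex cone in $\mathbb R^n_+\times\mathbb R^n_-\times\mathbb R^n_+$ with $\bar w\in\operatorname{int}C$.*

(II) *Condition 1.1 holds, $z^1\in Z$ is arbitrary, and $C=C_1(\tau)$ with $\tau>0$ sufficiently small, depending on $f$ and $z^1$.*

*Then Condition 4.3 holds, and so do the conclusions of Theorem 5.1.*

*Proof:* In both cases Condition 1.2 holds and $C$ is a convex cone with $\bar w$ in its interior. By Lemma 6.1 we need only check Condition 4.3(i).

(I): No component of $\bar w$ vanishes, and $\bar w^Tw\ge\min_i|\bar w_i|\,\|w\|_1$ on $C$. This gives the required positivity and the compactness of $\Omega$. The inclusion $\Omega\subset\mathbb R^n_+\times\Gamma$ follows from (2).

(II): By Lemma 2.3, the set $\mathbb R^n_{++}\times\Gamma$ is open. So for small $\tau$ it contains the compact disk $\{\bar w+d:\ \bar w^Td=0,\ \|d\|\le\tau\}$. The set $\Omega$ is the convex hull of this disk and the origin. It is therefore compact and lies in the convex set $\mathbb R^n_+\times\Gamma$. Finally, $\bar w^Tw=t\|\bar w\|^2>0$ for each nonzero $w=t(\bar w+d)\in\Omega$. ∎

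Let $\bar u>0$, $\bar v<0$ and $\bar r>0$, so that $z^1=U^{-1}(\bar w)$ exists by Theorem 3.2. Case (I) then covers $C_1(\tau)$ for $\tau<\min_i|\bar w_i|$. It also covers $C_2$ whenever $\bar w$ satisfies the defining inequalities strictly. These are the parameter ranges of [7, Theorem 6.3]. Note that $C_2$ contains $(0,-e,e)$, so it does not satisfy (b) of Remark 4.4. Our weaker Condition 4.3(i) admits it.

**Example 6.3.** Let $n=1$ and $f(x)=x$. Then Conditions 1.1 and 4.1 hold, and $U(Z)=Z$. Take $z^1=(1,1,1)$, $\beta=1/4$ and $\delta=1/2$, so that $\bar w=(1,0,0)$ and $\psi(z)=u$. At a point with $U(z)=(u,v,0)$ we have $x=y$ and $v=2x-2\sqrt u$, and (4) gives

$$U(z+\alpha\Delta z)=\Big(\big(1-\tfrac{3\alpha}4\big)u,\ \ (1-\alpha)v+\sqrt u\,\Big(1-\sqrt{1-\tfrac{3\alpha}4}\Big)^2,\ \ 0\Big). \tag{7}$$

Let $C$ be the union of the cone $C_1(1/4)=\{w:\|(v,r)\|\le u/4\}$ and the closed ball $K$ of radius $1/20$ about $(1/4,1/4,0)$. Parts (a)–(c) of Remark 4.4 are immediate. Part (d) holds because $\operatorname{int}C$ is open and $\psi(z+\alpha\Delta z)=(1-3\alpha/4)\psi(z)$ at every $z\in Z$.

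By (7), the first step has $\alpha_1=1$, and $U(z^2)$ is the center of $K$. On $K$ we have $u,v\in[1/5,3/10]$. So the first component of (7) is at most $3/10$, while the second is at least $1/10$, both for $\alpha=1$ and for $\alpha\le1/2$. Hence no trial point is mapped into the cone, and $U(z^k)\in K$ for all $k\ge2$. Thus $\psi^k\ge1/5$ for all $k$, although every hypothesis of [7, Theorem 5.1] is met.

## 7 Concluding remarks

The trajectory theorem of Hotta and Yoshise has been proved under its original hypotheses, with its convergence statement extended from affine to polynomial mappings. Existence, uniqueness and continuity all come from Lemma 2.2. That lemma uses only the continuity of the smoothing function and its strict monotonicity in each argument, so it applies to other smoothing functions with these properties. For the algorithm, the neighborhood condition has to include boundary points, and the cones of Theorem 6.2 meet this requirement.
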